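# Dating Faults in Finite Asynchronous Plants: One Episode Is Decidable, Two Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diagnoser that detects a fault does not necessarily learn when the fault occurred. In the framework of Bozzano, Cimatti, Gario and Tonetta, this information is carried by exact-delay alarms, which state that a condition held exactly $d$ plant steps ago. We call a condition *datable* if each of its occurrences can be reported by such an alarm, for some $d$ that may depend on the occurrence.

We study datability of conditions on the states of an explicitly given finite plant without unobservable cycles, observed asynchronously by one diagnoser. Its complexity depends on the number of *episodes*, the maximal intervals of an execution during which the condition holds. With at most one episode, datability is PSPACE-complete. If the condition is permanent, or holds at no more than one position, then datability in an $n$-state plant implies that delays up to $2^{O(n\log n)}$ suffice, and delays of $2^{\Omega(n)}$ can be necessary. With two episodes, datability is $\Pi^0_2$-complete, and deciding whether finitely many alarms suffice is $\Sigma^0_1$-complete. Both statements hold even when the condition is always detected within seven steps. The upper bounds for one episode rest on a pumping theorem for products of max-plus matrices.

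*Key words and phrases:* Fault Detection and Identification; Trace Diagnosability; Temporal Epistemic Logic; Max-Plus Automata; Undecidability.

## 1. Introduction

Recovering from a fault often requires knowing how long it has been present. The age of a fault determines which sensor readings must be discarded, how many operations must be undone, and how much charge is left in a backup battery. An asynchronous diagnoser cannot read this age from a clock. It is activated only by observable events, and it does not see how many steps the plant takes between them.

Bozzano, Cimatti, Gario and Tonetta [BCGT15] provide a language for such requirements. Their pattern $\mathrm{ExactDel}(A,\beta,d)$ describes an alarm $A$ meaning that the condition $\beta$ held exactly $d$ steps ago. Their notion of *trace diagnosability* requires the alarm only where the observations justify it. In their running example they combine the two: to locate the moment at which a power supply fails, they specify one alarm for each delay in a range.

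This raises a question that their paper does not address. Each alarm in such a family may miss some occurrences of $\beta$. Does the family as a whole miss any? We call $\beta$ *datable* if every occurrence is trace diagnosable with some exact delay, and *uniformly datable* if finitely many delays suffice.

The goal of this paper is to determine when datability can be checked. We consider conditions on the states of an explicitly given finite plant without unobservable cycles. Two neighbouring problems are easy. In a synchronous plant, datability is decidable in polynomial time. In an asynchronous plant, one can decide whether a *single* delay works for all occurrences. Our results concern asynchronous plants in which the delay may vary.

1. **One episode.** If the positions satisfying $\beta$ form an interval on every trace, datability is PSPACE-complete (Theorems 5.4 and 5.5). This covers permanent faults, their onsets, and faults that are repaired and do not return.
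2. **Number of alarms.** If $\beta$ is permanent, or holds at no more than one position per trace, datability implies uniform datability. Delays up to $2^{O(n\log n)}$ suffice for $n$ states, and $2^{\Omega(n)}$ can be necessary (Theorems 5.2 and 5.5).
3. **Two episodes.** If $\beta$ may return once, datability is $\Pi^0_2$-complete and uniform datability is $\Sigma^0_1$-complete. The required delay has no computable bound, even when $\beta$ is always detected within seven steps (Theorem 6.1).

The difficulty is that indistinguishable executions can drift arbitrarily far apart in length. Moreover, the execution that prevents an occurrence from being dated can be different at every observation. For one episode, we show that the relevant drifts take only exponentially many values, unless the plant can hide the occurrence forever. For two episodes, the drifts can store the counters of a counter machine.

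Section 2 gives the background and a running example. Section 3 defines datability. Section 4 proves the pumping theorem, and Section 5 applies it to single episodes. Section 6 proves undecidability. Section 7 discusses related work, and Section 8 concludes.

## 2. Background

### 2.1. Plants and Partial Observability

A *plant* $P$ is a finite labeled transition system with a set $S$ of $n$ states, a set of initial states, and a partition of its events into observable and unobservable ones. Throughout, every state is reachable and has a successor. As in [SSL+95], no cycle consists only of unobservable transitions. Plants are given explicitly, except in Corollary 5.6.

A *trace* is an infinite path from an initial state, with positions numbered from $0$. An *observation point* is a position entered by an observable event.

A *block* is a finite path whose last transition is observable and whose other transitions are not. Its length is between $1$ and $n$. Its *new positions* are all its positions except the first. A *history* is a nonempty sequence of consecutive blocks from an initial state, and its *observation* is its sequence of observable events. The *age* of position $i$ in a history of length $\ell$ is $\ell-i$.

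We sometimes define a plant by listing blocks between its *main states*. Each listed block then has its own fresh intermediate states.

### 2.2. Knowledge and Exact-Delay Alarms

A *condition* $\beta$ is a set of states. An *occurrence* is a position of a trace at which $\beta$ holds. Past temporal conditions can be brought to this form by adding a monitor to the plant [BCGT15, Section 6].

A history satisfies $Y^d\beta$ if it has a position of age $d$ and $\beta$ holds there. Otherwise we say that it *refutes* $d$. The formula $\lfloor KY^d\beta\rfloor$ holds at a position if that position is an observation point and no history with the same observation refutes $d$.

Following [BCGT15, Section 4], $\mathrm{ExactDel}(A,\beta,d)$ is *trace diagnosable* at an occurrence $(\sigma,i)$ if
$$\sigma,i+d\models\lfloor KY^d\beta\rfloor .$$
It is *system diagnosable* if this holds at every occurrence. We use this epistemic formulation throughout, so a history shorter than $d$ refutes $d$.

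Bozzano et al. show that a correct alarm can be triggered only where $\lfloor KY^d\beta\rfloor$ holds. For each fixed $d$, they also synthesize a finite-state diagnoser that triggers it at all such positions.

### 2.3. Running Example

Consider the plant with initial states $s_0,r_0$ and transitions
$$s_0\xrightarrow{u}s_1\xrightarrow{e}s_2\xrightarrow{u}s_1,\qquad r_0\xrightarrow{e}r_1\xrightarrow{e}r_1 .$$
Only $e$ is observable, and $\beta=\{s_1,s_2,r_0\}$.

After $t\ge1$ observations there are two histories. The one from $s_0$ satisfies $Y^d\beta$ iff $d<2t$. The one from $r_0$ satisfies it iff $d=t$. Hence $\lfloor KY^d\beta\rfloor$ holds at the $t$-th observation exactly when $d=t$.

## 3. Formal Characterization

### 3.1. Datability

**Definition 3.1** (Datability). An occurrence $(\sigma,i)$ is *dated with delay $d$* if $\sigma,i+d\models\lfloor KY^d\beta\rfloor$. The condition $\beta$ is

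- *datable* if every occurrence is dated with some delay;
- *datable within $D$* if every occurrence is dated with some delay $d\le D$;
- *uniformly datable* if it is datable within some $D$.

By the results recalled in Section 2.2, $\beta$ is uniformly datable iff some finite-state diagnoser with finitely many correct exact-delay alarms reports every occurrence.

In the running example, the occurrence at $r_0$ is dated with delay $1$. The occurrence at position $i\ge1$ of the other trace is dated with delay $i$ and no other. Thus $\beta$ is datable, but not uniformly.

A *marked history* $(\pi,i)$ is a history $\pi$ with an occurrence $i$ such that $\pi$ ends at the first observation point at or after $i$. The age of $i$ is then at most $n$.

### 3.2. Episodes

**Definition 3.2** (Episode). An *episode* of a trace is a maximal nonempty interval of occurrences. The condition $\beta$ is *single-episode* if no trace has more than one episode. It is *permanent* if it remains true once it holds, and *instantaneous* if no trace has more than one occurrence.

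Permanent and instantaneous conditions are single-episode. Dating a permanent fault means knowing that it was already present at a given step. To determine the step at which it began, one dates its onset, which is an instantaneous condition.

### 3.3. Synchronous Plants and Single Alarms

The next two facts follow from the standard twin-plant method [JHCK01, YL02]. We include them for comparison.

**Proposition 3.3.** *If all events are observable, then $\beta$ is datable iff every occurrence is dated with delay $n^2$. This can be checked in polynomial time.*

*Proof.* Suppose that $(\sigma,i)$ is not dated with delay $n^2$. Then some trace $\sigma'$ has the same first $i+n^2$ events and violates $\beta$ at $i$. The pair of states of $\sigma$ and $\sigma'$ repeats between positions $i$ and $i+n^2$. Iterating this loop gives two traces with the same events that disagree on $\beta$ at $i$, so $\beta$ is not datable. The converse is immediate. The test is a reachability question in the product of $P$ with itself. ∎

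**Proposition 3.4.** *It is decidable whether $\mathrm{ExactDel}(A,\beta,d)$ is system diagnosable for some $d$.*

*Proof.* A delay $d$ can fail in two ways. Either some occurrence is followed, $d$ steps later, by a position that is not an observation point, or two histories with the same observation disagree on $Y^d\beta$.

Both failures are witnessed by paths in a finite graph. It consists of one or two copies of $P$, synchronized on observable events, each guessing a mark. The first copy marks an occurrence and then takes $d$ steps. The second takes $d$ steps after marking a position that violates $\beta$, or takes fewer than $d$ steps in all. These are linear constraints on edge counts. By Parikh's theorem [Par66], the set of failing delays is effectively Presburger definable, so we can decide whether it is all of $\mathbb N$. ∎

## 4. Safe Paths in Max-Plus Systems

### 4.1. Configurations and Threads

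**Definition 4.1** (Max-plus system). A *max-plus system* consists of a finite directed multigraph with $c$ vertices, a set $Q$ of $m$ coordinates, an integer $W\ge1$, and a $Q\times Q$ matrix $M_g$ for each edge $g$. The entries of $M_g$ lie in $\{-W,\dots,W\}\cup\{-\infty\}$.

A *configuration* is a pair $(p,v)$, where $p$ is a vertex and $v\in(\mathbb Z\cup\{-\infty\})^Q$. An edge $g$ from $p$ to $p'$ leads to $(p',vM_g)$, where
$$(vM_g)(q')=\max_{q}\,\bigl(v(q)+M_g(q,q')\bigr).$$
A path from a configuration is *safe* if every vector on it, including the first and the last, has a nonnegative entry. A configuration is *live* if it has an infinite safe path.

Increasing entries of $v$ preserves safety and liveness. We put $C=cmW$.

A *node* is a pair $(p,q)$ of a vertex and a coordinate. The finite matrix entries define a weighted graph on the $cm$ nodes. A *thread* along a path from $(p,v)$ is a path in this graph that follows the same edges and starts at a node $(p,q)$ with $v(q)$ finite. Its *score* is $v(q)$ plus the weight accumulated so far. Each entry of a later vector is the largest score of a thread ending in that coordinate.

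### 4.2. The Pumping Theorem

**Lemma 4.2.** *Let $h\ge0$. Suppose that all entries of $v$ are at most $h$ and that $(p,v)$ is not live. Then all entries on all safe paths from $(p,v)$ are at most $h+C$.*

*Proof.* Suppose that a thread along a safe path ends with a score above $h+C$. Consider its part after the last time its score is at most $h$. All scores in this part are positive.

For $k=0,\dots,cm$, take the first time in this part at which the score exceeds $h+kW$. The score then lies in $(h+kW,\,h+(k+1)W]$. These $cm+1$ times are therefore distinct and have increasing scores. Two of them have the same node.

Follow the path to the earlier one, and then repeat the segment between them forever. The repeated thread stays positive, so this path is safe. This is a contradiction. ∎

The lemma bounds entries from above, but they may still become arbitrarily negative and later recover. The next proof controls these entries by exchanging the futures of two configurations.

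**Theorem 4.3** (Pumping). *For an integer $h\ge0$, let*
$$N(h)=c\,\bigl(m(h+C+1)+1\bigr)^m .$$
*If all entries of $v$ are at most $h$ and $(p,v)$ has a safe path of length $N(h)$, then $(p,v)$ is live.*

*Proof.* Suppose that $(p,v)$ is not live. Put $H=h+C$ and $N=N(h)$. Let $g_1\cdots g_N$ be a safe path, with configurations $(p_t,v_t)$ for $0\le t\le N$. Write $M_{t,u}=M_{g_{t+1}}\cdots M_{g_u}$, with $M_{t,t}$ the max-plus identity.

Let $\tau_t(q)$ be the least $u\in[t,N]$ such that
$$v_t(q)+M_{t,u}(q,q')\ge0\quad\text{for some }q'.$$
Let $R_t$ be the set of coordinates $q$ for which such a $u$ exists. List $R_t$ as $q_1,\dots,q_r$ in order of nondecreasing $\tau_t$, breaking ties by a fixed order. The *signature* of $t$ is
$$p_t,\ (q_1,v_t(q_1)),\ \dots,\ (q_r,v_t(q_r)).$$

*Claim 1: distinct times have distinct signatures.* Suppose that $s<t$ have the same signature. Let $w$ agree with $v_s$ on $R_s=R_t$ and be $-\infty$ elsewhere. Every nonnegative entry of $v_u=v_sM_{s,u}$ originates in $R_s$. Hence the cycle $g_{s+1}\cdots g_t$ is safe from $(p_s,w)$.

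For $q'\in R_t$, choose $q$ with $v_t(q')=v_s(q)+M_{s,t}(q,q')$. Since $q'$ leads to a nonnegative score, so does $q$, and thus $q\in R_s$. It follows that $(wM_{s,t})(q')\ge v_t(q')=w(q')$. Therefore $wM_{s,t}\ge w$, and the cycle can be repeated safely forever. This makes $(p,v)$ live, a contradiction.

*Claim 2: suppose that the signatures of $s$ and $t$ have the same vertex, the same first $j-1$ pairs, and the same $j$-th coordinate $q_j$. Then $|v_t(q_j)-v_s(q_j)|\le H$.* We assume no order between $s$ and $t$, so it suffices to exclude $v_t(q_j)-v_s(q_j)>H$. Suppose that this inequality holds. Let $u=\tau_s(q_j)$, and consider the path
$$g_1\cdots g_t\;g_{s+1}\cdots g_u$$
from $(p,v)$. Its vectors from time $t$ on are $v_tM_{s,u'}$ for $s\le u'\le u$.

If $u'<u$, a nonnegative entry of $v_sM_{s,u'}$ originates in a coordinate $q$ with $\tau_s(q)<u$. This coordinate precedes $q_j$ in the list, so $v_t(q)=v_s(q)$. Thus $v_tM_{s,u'}$ also has a nonnegative entry.

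The last vector $v_tM_{s,u}$ has an entry of at least $v_t(q_j)-v_s(q_j)>H$. So the path is safe and contradicts Lemma 4.2.

By Claim 2, a prefix of a signature can be extended by at most $m(H+1)$ different pairs. A signature has at most $m$ pairs, so there are at most $c\,(m(H+1)+1)^m=N$ signatures. By Claim 1 there are $N+1$. ∎

### 4.3. Large Initial Entries

Theorem 4.3 depends on a bound for the initial entries. We also need a certificate of liveness whose thresholds do not depend on such a bound.

Call a node *rich* if a cycle of nonnegative weight is reachable from it, and *poor* otherwise. Two facts follow.

**(R)** If $(p,q)$ is rich and $v(q)\ge C$, then $(p,v)$ is live. Indeed, some simple cycle of nonnegative weight can be reached and traversed using at most $cm$ edges, and then repeated.

**(P)** A path from a poor node has weight at most $C-W$, and the maximal weight of such paths tends to $-\infty$ with their length. Indeed, the path splits into a simple path and simple cycles, each cycle having weight at most $-1$.

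Put $B=W\cdot N(3C)$, and note that $B\ge3C$.

**Lemma 4.4.** *A configuration $(p,v)$ is live iff there are a path of some length $T\ge0$ from $(p,v)$ to a configuration $(p',v')$, and a vector $w\le v'$, such that:*

1. *$(p',w)$ is live and the finite entries of $w$ lie in $[-B,B]$;*
2. *either $T=0$, or some thread along the path starts at a poor node and ends with score at least $C$.*

*Proof.* ($\Leftarrow$) The configuration $(p',v')$ is live by monotonicity. If $T>0$, the given thread is nonnegative throughout by (P), so the path is safe.

($\Rightarrow$) Fix an infinite safe path $g_1g_2\cdots$, with configurations $(p_t,v_t)$. Call $t$ *good* if $(p_t,\min(v_t,2C))$ is live, where the minimum is taken entrywise. If $t$ is not good, then $v_t$ has an entry above $2C$. By (R), its entries at rich nodes are below $C$.

Suppose that none of $0,\dots,t$ is good, and take a thread with score above $2C$ at time $t$. If it ever visits a rich node, its score at the last such visit is below $C$. By (P), its final score is then below $C+W+(C-W)=2C$, which is impossible. So the thread starts at a poor node.

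By (P), such threads cannot exist for all $t$. Hence there is a first good time $t^*$.

If $t^*=0$, put $T=0$. Otherwise put $T=t^*-1$, so that the thread just found gives condition 2. Let $w'=\min(v_T,3C)$. Then $(p_T,w')$ is live. For $t^*=0$ this is monotonicity. For $t^*>0$, the vector $w'$ has a nonnegative entry and
$$w'M_{g_{t^*}}\ge\min(v_{t^*},2C),$$
because $W\le C$.

Obtain $w$ from $w'$ by replacing entries below $-B$ with $-\infty$. Threads from these entries remain negative for $N(3C)$ steps. Hence $(p_T,w)$ still has a safe path of that length, and it is live by Theorem 4.3. ∎

## 5. Verification of Single-Episode Conditions

### 5.1. Encoding

Let $\beta$ be single-episode. At the cost of at most doubling $n$, we may assume that each state records its *phase*: $0$ before the episode, $1$ during it, and $2$ after it.

For a history $\rho$, let $a(\rho)$ count its positions of phase at least $1$, and let $b(\rho)$ count those of phase $2$. Then $\rho$ satisfies $Y^d\beta$ iff $b(\rho)\le d<a(\rho)$. Equivalently, $\rho$ refutes $d$ iff one of the two scores
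$$x_1(\rho,d)=d-a(\rho),\qquad x_2(\rho,d)=b(\rho)-1-d$$
is nonnegative.

Define a max-plus system with vertices $S$ and coordinates $Q=S\times\{1,2\}$. It has an edge $g=(s,e,k,s')$ whenever $P$ has a block of length $k$ from $s$ to $s'$ with observable event $e$. For a block $\xi$, let $a^+(\xi)$ and $b^+(\xi)$ count its new positions of phase at least $1$ and of phase $2$, respectively. Put
$$M_g\bigl((r,1),(r',1)\bigr)=\max_\xi\,\bigl(k-a^+(\xi)\bigr),\qquad M_g\bigl((r,2),(r',2)\bigr)=\max_\xi\,\bigl(b^+(\xi)-k\bigr),$$
where $\xi$ ranges over the blocks from $r$ to $r'$ with event $e$. Empty maxima and all other entries are $-\infty$.

Here $c=W=n$ and $m=2n$. The system can be computed in polynomial time, since the unobservable transitions form an acyclic graph.

Let $(\pi,i)$ be a marked history in which $i$ has age $d$. Its *configuration* is $(p,v)$, where $p$ is the last state of $\pi$. The entry $v(r,j)$ is the maximum of $x_j(\rho,d)$ over the histories $\rho$ that end in $r$ and have the same observation as $\pi$.

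**Lemma 5.1.** *An extension of a marked history by blocks leaves its occurrence undated iff the corresponding path from its configuration is safe. In particular, $\beta$ is datable iff no marked history has a live configuration.*

*Proof.* Adding a block of length $k$ to $\pi$ increases $d$ by $k$. Adding $\xi$ to $\rho$ at the same time changes $x_1$ by $k-a^+(\xi)$ and $x_2$ by $b^+(\xi)-k$. By induction, each vector on the path lists the maximal scores for the current observation and the current age $d$. It has a nonnegative entry iff some history with that observation refutes $d$. ∎

### 5.2. Permanent and Instantaneous Conditions

**Theorem 5.2.** *A permanent or instantaneous condition that is datable in a plant with $n$ states is datable within $2^{O(n\log n)}$.*

*Proof.* We show that all entries in the configuration of a marked history $(\pi,i)$ are at most $h=n(n^2+2)$. We always have $x_1\le d\le n$. If $\beta$ is permanent, then $x_2<0$.

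Let $\beta$ be instantaneous. Suppose that a history $\rho$ with the same observation as $\pi$ has $b(\rho)>h$. Both histories then have $t>n^2+2$ blocks. At the ends of blocks $t-n^2-1,\dots,t-1$, the history $\rho$ is in phase $2$. At the same times $\pi$ is in phase $0$, since its only occurrence is a new position of its last block.

Two of these $n^2+1$ pairs of states coincide. Iterating the loop between them gives two traces with the same observations, one with an occurrence and one with none. That occurrence is never dated, a contradiction. Hence $x_2\le h$.

By Lemma 5.1, the configuration is not live. By Theorem 4.3, it has no safe path of length $N(h)$. The occurrence is therefore dated with delay at most $n+nN(h)=2^{O(n\log n)}$. ∎

### 5.3. Arbitrary Single Episodes

The running example shows that Theorem 5.2 does not extend to all single-episode conditions. We bound the position of a counterexample instead.

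We use the following result [Pap81]. Consider $k$ linear equations in $\nu$ unknowns, with integer coefficients and constants of absolute value at most $\alpha$. If they have a solution in $\mathbb N^\nu$, then they have one with entries at most $\nu(k\alpha)^{2k+1}$.

**Lemma 5.3.** *If a single-episode condition is not datable, then some marked history with at most $2^{n^{O(1)}}$ blocks has a live configuration.*

*Proof.* Take a marked history with a live configuration. Lemma 4.4 gives an extension by $T$ blocks and a vector $w$. Call the extended history the *main history*.

For each finite entry $w(r,j)$, choose a *companion of type $j$*: a history with the same observation that ends in $r$ with $x_j\ge w(r,j)$. If $T>0$, choose one more companion, realizing the thread in condition 2 of that lemma. There are $k\le2n+1$ companions. Let $\theta\in[-B,B]^k$ list their required scores, which are the finite entries of $w$, followed by $C$ if $T>0$.

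Form a graph with a source vertex and with vertices $(s,r_1,\dots,r_k,\mu)\in S^{k+1}\times\{0,1\}$.

- An edge extends the main history and every companion by one block, all with the same observable event. Edges from the source choose one-block histories.
- The bit $\mu$ records whether the mark has been placed. An edge that places it chooses an occurrence that makes the main history a marked history.
- If $T=0$, no edge leaves a vertex with $\mu=1$. If $T>0$, an edge may place the mark only when the node $(s,(r_k,j))$ at its target is poor, where $j$ is the type of the last companion.
- The weight of an edge is the vector of changes in the $k$ scores. Scores are $0$ at the source, and we use $d=0$ until the mark is placed.

This graph has $V\le2n^{k+1}+1$ vertices, and all weights have entries of absolute value at most $n+1$. The chosen histories form a path from the source to some vertex $\omega$, with total weight at least $\theta$. Conversely, by Lemma 4.4, every path from the source to $\omega$ with weight at least $\theta$ yields a marked history with a live configuration. It remains to find a short such path.

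Cut the given path at the first visit to each vertex, and remove simple cycles from each piece until it is simple. What remains has length at most $V^2$ and visits the same vertices. The removed cycles can therefore be reinserted with arbitrary multiplicities.

These cycles have at most $(2V(n+1)+1)^k$ distinct weights, and we keep one cycle of each weight. After adding slack variables, the requirement on the total weight is a solvable system of $k$ equations with
$$\nu\le(2V(n+1)+1)^k+k,\qquad \alpha\le B+V^2(n+1).$$
A small solution gives a path of length at most $V^2+V\nu^2(k\alpha)^{2k+1}=2^{n^{O(1)}}$. ∎

**Theorem 5.4.** *Datability of single-episode conditions is in PSPACE.*

*Proof.* Let $L$ be the bound of Lemma 5.3. Guess a marked history with at most $L$ blocks, one block at a time. For each state $r$, maintain the least $a(\rho)$ and the greatest $b(\rho)$ over the histories that end in $r$ and have the current observation. These numbers determine the configuration of the marked history, whose entries are at most $nL$.

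Then guess a safe path of length $N(nL)$. By Theorem 4.3 and Lemmas 5.1 and 5.3, the guesses can succeed iff $\beta$ is not datable. Since $N(nL)=2^{n^{O(1)}}$, all entries and counters have polynomially many bits. The claim follows from Savitch's theorem. ∎

### 5.4. Lower Bounds

**Theorem 5.5.** *Datability is PSPACE-hard both for permanent and for instantaneous conditions. In each case there are plants, with arbitrarily large numbers $n$ of states, in which the condition is datable but some occurrence needs delay $2^{\Omega(n)}$.*

*Proof.* Fix a deterministic Turing machine that works within the space of its input and has a PSPACE-complete halting problem. Write its successive configurations in one sequence, with separators. In the standard local encoding, this sequence starts with a word $\gamma_1\cdots\gamma_\ell$, where $\ell\ge3$, and continues by the rule
$$\gamma_{t+\ell}=f(\gamma_t,\gamma_{t+1},\gamma_{t+2}).$$
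Here $f:\Gamma^3\to\Gamma$ is a fixed partial function, undefined on triples containing the halting state. Let $T$ be the number of symbols that the rule produces. Then $T$ is finite iff the machine halts.

The plant has an initial state $\iota$, with one unobservable transition to a state $\iota'$. Its other main states are a sink $z$ and the pairs $(j,\gamma)$ with $1\le j\le\ell$ and $\gamma\in\Gamma$. We call $j$ the *column*. Put $o(s)=1$ for states in column $1$, and $o(s)=0$ otherwise.

The observable events are $\mathit{go}$ and the triples $\eta\in\Gamma^3$. From $\iota'$ there is a $\mathit{go}$-block of length $2-o(s)$ to each state $s\in\{z,(1,\gamma_1),\dots,(\ell,\gamma_\ell)\}$.

For each triple $\eta$ and each state $s$ that is $z$ or a pair, there is one $\eta$-block. It has length $2+o(s)-o(s')$, and its target $s'$ is:

- $(\ell,f(\eta))$, if $s=(1,\eta_1)$ and $f(\eta)$ is defined;
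- $(j-1,\gamma)$, if $s=(j,\gamma)$ and either $j>3$, or $j\in\{2,3\}$ and $\gamma=\eta_j$;
- $z$, in all other cases.

The plant has $\Theta(\ell)$ states. Take either the instantaneous condition $\beta=\{\iota'\}$ or the permanent condition $\beta=S\setminus\{\iota\}$.

After $\mathit{go}$ and $t$ triples, a history ending in $s$ has length $2t+3-o(s)$. Histories with the same observation thus differ in length by at most one. For the permanent condition, every occurrence at a position $i\ge2$ is therefore dated at the end of its block. In both cases, only position $1$ remains to be considered.

Call a column *occupied* if some history with the current observation ends in it. If column $1$ is empty, all these histories have the same length, so position $1$ is dated on each of them. If column $1$ is occupied, position $1$ is not dated at this observation on the history that stays in $z$. Its age there is $2t+2$, which is the age of position $0$ on the history in column $1$.

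Suppose that the first $t\le T$ triples are the correct windows $(\gamma_u,\gamma_{u+1},\gamma_{u+2})$ for $u=1,\dots,t$. Then every column $j$ is occupied, by the state $(j,\gamma_{t+j})$ alone. The first triple that is incorrect, or on which $f$ is undefined, creates an empty column. An empty column moves down by one with each further triple, and so reaches column $1$.

Hence $\beta$ is datable iff $T$ is finite. In that case, the trace that stays in $z$ and follows the correct windows needs a delay greater than $2T$. For the second statement, use a machine that counts in binary and halts on overflow, so that $T=2^{\Omega(\ell)}$. ∎

**Corollary 5.6.** *For plants and conditions given symbolically by propositional formulas, as in [BCGT15], datability of single-episode conditions is EXPSPACE-complete.*

*Proof.* For membership, expand the reachable part of the plant and apply Theorem 5.4. For hardness, use the construction above with an exponential-space machine whose input is padded with blanks. With columns written in binary, the plant is described by formulas of polynomial size. ∎

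## 6. Conditions with Two Episodes

With one episode, a history refutes all sufficiently large ages and possibly an initial interval of small ones. This is why safety was monotone in the scores. A second episode lets a history refute one isolated age, and we use this as an equality test.

**Theorem 6.1.** *Datability is $\Pi^0_2$-complete, and uniform datability is $\Sigma^0_1$-complete. No computable function of the size of the plant bounds the least $D$ within which a uniformly datable condition is datable. All three statements hold even under the following restrictions:*

1. *on every trace, $\beta$ is false at position $0$ and at no more than one other position, so there are at most two episodes;*
2. *every block has length at most $8$;*
3. *$\beta$ is known to hold at every observation point, so every occurrence is detected within seven steps.*

In the terminology of [BCGT15], restrictions 2 and 3 make $\mathrm{BoundDel}(A,\beta,7)$ system diagnosable.

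### 6.1. Counter Machines

We use deterministic machines with finitely many counters. Each non-halting location $\ell$ has an update vector $\delta_\ell$ with entries in $\{-1,0,1\}$, a counter $j_\ell$, and two successors. The machine adds $\delta_\ell$ to its counters, and then chooses the successor according to whether counter $j_\ell$ is zero or positive.

On input $x\ge1$, all counters start at $x$. We consider only machines whose counters never become negative. Any Minsky machine [Min67] can be put in this form: first empty all counters except the input, and test before each decrement. Halting on all inputs is therefore $\Pi^0_2$-hard, and halting on input $1$ is $\Sigma^0_1$-hard.

### 6.2. The Plant

The observable events are $\mathit{wait}$, $\mathit{start}$, $\mathit{stop}$, and the pairs $(\ell,=)$ and $(\ell,>)$ for non-halting $\ell$. The event $(\ell,=)$ *claims* that counter $j_\ell$ is zero after the update. The event $(\ell,>)$ claims that it is positive.

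A finite control allows the observation $\mathit{wait}^\omega$ and the observations $\mathit{wait}^x\,\mathit{start}\,e\,e'\cdots$ with $x\ge1$. Here $e\,e'\cdots$ follows the machine from its initial location, branching according to the claims, whether or not they are true. In the halting location, $\mathit{stop}$ is repeated forever.

For each counter $j$, put
$$k_j(\mathit{wait})=k_j(\mathit{start})=1,\qquad k_j(\mathit{stop})=2,\qquad k_j(\ell,\cdot)=2+\delta_\ell(j).$$
Let $o_j^{=}(e)$ be $0$ if $e$ claims that counter $j$ is zero, and $1$ otherwise. Define $o_j^{>}(e)$ in the same way for the claim that it is positive.

A main state consists of a control state and a *mode*, and the initial mode is $\mathit{init}$. For each event $e$ allowed by the control and each counter $j$, the plant has the following blocks, all of which update the control. Here $o$ ranges over $\{0,1\}$.

| From | To | Length | Remark |
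|---|---|---|---|
| $\mathit{init}$ | $\mathit{idle}$ or $Z_j[0]$ | $7$ | |
| $\mathit{idle}$ | $\mathit{idle}$ | $7$ | |
| $\mathit{idle}$ | $\mathit{target}$ | $8$ | only if $e=\mathit{start}$ |
| $\mathit{idle}$ | $G_j[\mathit{new}]$ | $8$ | the first new position is a *gap* |
| $\mathit{target}$ | $\mathit{target}$ | $4$ | |
| $Z_j[o]$ | $Z_j[o']$ | $2k_j(e)+o'-o$ | $o'=o_j^{=}(e)$ |
| $G_j[\mathit{new}]$ | $G_j[o']$ | $2k+o'$ | $o'=o_j^{>}(e)$, for each $1\le k\le k_j(e)$ |
| $G_j[o]$ | $G_j[o']$ | $2k_j(e)+o'-o$ | $o'=o_j^{>}(e)$ |

The condition $\beta$ is false in the initial state and at the gaps, and true everywhere else. The first new position of a block from $\mathit{idle}$ to $\mathit{target}$ is called a *target occurrence*.

The histories in modes $Z_j$ will hide a target occurrence when a zero claim is true. Those in modes $G_j$ will hide it when a positivity claim is true.

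### 6.3. Properties of the Construction

**Lemma 6.2.** *The plant satisfies restrictions 1–3. Every occurrence that is not a target occurrence is dated with delay at most $6$.*

*Proof.* A trace contains at most one gap. Apart from the two rows of length $8$, all block lengths lie between $1$ and $7$. In every history, position $0$ and any gap have age at least $7$. Thus no history refutes any $d\le6$. Every occurrence other than a target occurrence has age at most $6$ at the end of its block, and is dated there. ∎

Fix an allowed observation $e_1e_2\cdots$ with $e_{t_0}=\mathit{start}$, where $t_0=x+1\ge2$. Exactly one trace with this observation has a target occurrence. At observation $t\ge t_0$, that occurrence has age
$$d_t=7+2L_t,\qquad\text{where } L_t=2(t-t_0).$$
Define
$$\Lambda_j(t)=\sum_{u=2}^{t}k_j(e_u),\qquad y_j(t)=\Lambda_j(t)-L_t .$$
Then $y_j(t_0)=x$. Afterwards, an event $(\ell,\cdot)$ adds $\delta_\ell(j)$ to $y_j$, and $\mathit{stop}$ leaves it unchanged. So $y_j(t)$ is the value of counter $j$ after the observed instructions.

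**Lemma 6.3.** *The target occurrence is not dated at observation $t_0$. If $t>t_0$ and all $y_j(t)\ge0$, it is dated at observation $t$ iff $e_t$ is $\mathit{stop}$ or makes a false claim about the values $y_j(t)$.*

*Proof.* At observation $t_0$, a history that has just entered $G_j[\mathit{new}]$ has a gap of age $7=d_{t_0}$.

Let $t>t_0$. We classify the histories with observation $e_1\cdots e_t$ by their last mode.

*Modes $\mathit{target}$, $\mathit{idle}$ and $G_j[\mathit{new}]$.* The target history does not refute $d_t$. The others have length at least $7t>d_t$, and their only possible gap has age $7<d_t$. None of them refutes $d_t$.

*Mode $Z_j$.* This history has no gap, and its length is
$$7+2\Lambda_j(t)+o_j^{=}(e_t)=d_t+2y_j(t)+o_j^{=}(e_t).$$
It refutes $d_t$ iff its length is at most $d_t$. Since $y_j(t)\ge0$, this happens iff $y_j(t)=0$ and $e_t$ claims so.

*Mode $G_j[o]$.* Suppose that the history entered $G_j[\mathit{new}]$ at observation $s$, where $2\le s<t$. Its gap is at position $7(s-1)+1$ and has age $7+2\lambda+o_j^{>}(e_t)$. Depending on the choice of $k$ in block $s+1$, the integer $\lambda$ takes any value with
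$$\Lambda_j(t)-\Lambda_j(s+1)<\lambda\le\Lambda_j(t)-\Lambda_j(s).$$
We have $\Lambda_j(2)=1$, and hence $\Lambda_j(s+1)\le1+3(s-1)$. Since also $\Lambda_j(t)\ge L_t$, we get $\lambda\ge L_t-3(s-1)$. The length of the history is therefore at least
$$7(s-1)+1+7+2\lambda\ \ge\ d_t+s\ >\ d_t .$$
So it refutes $d_t$ iff its gap has age $d_t$. By parity, this means that $o_j^{>}(e_t)=0$ and $\lambda=L_t$.

As $s$ and $k$ vary, $\lambda$ takes exactly the values $1,\dots,\Lambda_j(t)-1$. Since $L_t\ge1$, the value $L_t$ is among them iff $y_j(t)\ge1$. Thus some history in this mode refutes $d_t$ iff $y_j(t)>0$ and $e_t$ claims so.

Altogether, $d_t$ is refuted iff $e_t$ makes a true claim. ∎

*Proof of Theorem 6.1.* Suppose that the machine diverges on some input $x$. Its computation gives an observation in which all claims are true and all counters are nonnegative. By Lemma 6.3, the target occurrence is never dated.

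Suppose instead that it halts on $x$ after $T$ instructions. Every allowed observation beginning with $\mathit{wait}^x\mathit{start}$ has a first event that is $\mathit{stop}$ or makes a false claim, at a time $t\le t_0+T+1$. Up to and including this event, the updates are those of the real computation, so the counters are nonnegative. By Lemma 6.3, the target occurrence is dated with delay at most $7+4(T+1)$. When all claims are true, this is its least delay.

With Lemma 6.2, it follows that $\beta$ is datable iff the machine halts on every input. This proves $\Pi^0_2$-hardness.

Now restrict the control to exactly one $\mathit{wait}$ before $\mathit{start}$. Then $\beta$ is uniformly datable iff the machine halts on input $1$, which proves $\Sigma^0_1$-hardness. When it halts, the least sufficient $D$ is $7+4(T+1)$. A computable bound on $D$ would therefore decide halting.

It remains to prove membership, for arbitrary plants and conditions. By König's lemma, $\beta$ is datable iff for every marked history there is a $T$ such that all extensions by $T$ blocks date its occurrence. For a given marked history and $T$ this is decidable, since each finite observation has finitely many histories. So datability is in $\Pi^0_2$.

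For fixed $D$, summarize a history by its last state and the set of $d\le D$ for which it satisfies $Y^d\beta$. A deterministic finite automaton reading the observation computes the set of possible summaries. Datability within $D$ is an LTL property of the product of $P$ with this automaton, and is thus decidable. So uniform datability is in $\Sigma^0_1$. ∎

## 7. Related Work

### 7.1. Diagnosability

Exact-delay alarms, trace diagnosability, their epistemic semantics, and the use of a family of alarms to locate a fault all come from [BCGT15]. The closest later work is by Bittner et al. [BBC+22], who extend twin-plant methods to fair systems and search for sufficient delays for these alarm patterns. There, an exact delay is chosen once for the whole system. Datability lets it depend on the occurrence. To our knowledge, this problem has not been studied before.

Classical diagnosability [SSL+95] is decidable in polynomial time for explicit plants [JHCK01, YL02] and is PSPACE-complete for succinct ones [Rin07]. For single episodes, the corresponding complexities of datability are PSPACE and EXPSPACE.

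For recurring faults, Jiang, Kumar and Garcia [JKG03] study counting the occurrences. Fabre et al. [FHLM18] study detecting a fault before it is repaired, and prove this PSPACE-complete. Neither problem requires counting hidden steps. Undecidability for finite plants is known in decentralized settings, for example [Yin26]. Theorem 6.1 needs only one observer.

### 7.2. Temporal Epistemic Logic

Bollig, Függer, Nowak and Zeinaty [BFNZ26] prove that model checking an epistemic metric temporal logic with past is EXPSPACE-complete when agents do not alternate. Their semantics is synchronous, and their metric constants are part of the input. Datability is the asynchronous property $G(\beta\to\exists d.\,X^d\lfloor KY^d\beta\rfloor)$. Theorem 6.1 shows that, with asynchronous observations, a quantifier over delays makes model checking undecidable for this one formula.

### 7.3. Weighted Automata

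It is undecidable whether a max-plus automaton gives every word a nonnegative value [Kro94], even when all states are initial and final [DGM17]. Theorem 4.3 addresses a different question about such automata: whether *some infinite word* has a nonnegative value on *every prefix*. For blind energy games, which are undecidable [DDG+10], all runs must stay nonnegative. In our problem one run suffices at each time, and that run may change.

Using parallel runs to check the claims of a counter machine is a familiar idea from [ABK11, DDG+10]. Section 6 realizes it with path lengths and one gap per trace, while ensuring that all other occurrences are dated. The shortening step in Lemma 5.3 follows the standard combination of cycle decomposition and small integer solutions, as in [Rac78].

## 8. Conclusions and Future Work

We asked whether a family of exact-delay alarms reports every occurrence of a condition. For explicit finite plants without unobservable cycles, the problem is PSPACE-complete with one episode and $\Pi^0_2$-complete with two. For permanent and instantaneous conditions, datability guarantees a finite-state diagnoser with an explicit bound on its number of alarms. With two episodes, no algorithm can tell whether such a diagnoser exists.

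Three questions remain open. The first is the gap between $2^{\Omega(n)}$ and $2^{O(n\log n)}$ for the required delay. The second is whether uniform datability is decidable for all single-episode conditions; the running example shows that it differs from datability there. The third is whether datability is decidable when each trace has a bounded number of occurrences, since our undecidability proof uses long episodes.
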